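# Joint minimization on networks with cyclic Bregman proximity steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternating Bregman proximal method of Bauschke, Combettes, and Noll is extended from two blocks to any finite network of convex blocks coupled in pairs by jointly convex Bregman distances. We work in finite dimension with twice continuously differentiable Legendre kernels. The blocks are visited in a fixed cyclic order, each block has a feasible point interior to the kernel domains, and the infimum is finite. The method is then well defined and minimizing, with no coercivity assumption. If the closed problem has no solution, the iterates tend to infinity. Otherwise they are bounded, and the objective gaps are summable. The bound on their sum has a numerical constant independent of the dimension, the network, and the kernels. In this solvable case, the whole sequence converges if an interior solution exists. It also converges if each kernel domain is polyhedral or strictly convex, even when every solution lies on the boundary. An example shows that the blocks cannot be visited in an arbitrary order.

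**2020 Mathematics Subject Classification:** Primary 90C25; Secondary 49M27, 65K05.

**Keywords:** Alternating minimization, boundary solution, Bregman distance, Gauss–Seidel method, joint convexity, left proximity operator, right proximity operator.

## 1 Introduction

### 1.1 Standing assumptions

Let $X$ be a Euclidean space, and write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions on $X$. Let $f\in\Gamma_0(X)$ be differentiable on $U=\operatorname{int}\operatorname{dom}f\neq\varnothing$, put $C=\operatorname{cl}U$, and set

$$D(x,y)=\begin{cases}f(x)-f(y)-\langle f'(y),x-y\rangle,&\text{if }y\in U;\\+\infty,&\text{otherwise.}\end{cases}\tag{1}$$

We call $f$ a *kernel* if the following hold.

**A1** $f$ is of Legendre type [16, Section 26].

**A2** $f$ is twice continuously differentiable on $U$.

**A3** $D$ is convex on $X\times X$.

The energy and the Boltzmann–Shannon and Fermi–Dirac entropies are kernels [3, Example 2.5]. So is the von Neumann entropy [12], and so is every positive multiple of a kernel. The lower semicontinuous hull of $D$ is denoted by $\overline D$.

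A *network* consists of nodes $1,\dots,m$ and a finite set $E$ of edges. An edge $e$ has a left node $\ell(e)$ and a right node $r(e)\neq\ell(e)$. Parallel edges and directed cycles are allowed, and no node is isolated. Each edge carries a Euclidean space $X_e$, a kernel $f_e$ with associated objects $U_e,C_e,D_e,\overline D_e$, and two variables $x_e,y_e\in X_e$. We set

$$z=(x_e,y_e)_{e\in E}\in Z=\prod_{e\in E}(X_e\times X_e)\qquad\text{and}\qquad\Omega=\prod_{e\in E}(U_e\times U_e).$$

Node $i$ owns the block $z_i=\big((x_e)_{\ell(e)=i},(y_e)_{r(e)=i}\big)$. Let $Z_i$ and $\Omega_i$ be the corresponding factors of $Z$ and $\Omega$. We are given functions

$$\varphi_i\in\Gamma_0(Z_i)\quad\text{such that}\quad\operatorname{dom}\varphi_i\cap\Omega_i\neq\varnothing\qquad(1\le i\le m).\tag{2}$$

### 1.2 Problem statement

We study the problem

$$\text{minimize}\quad\Lambda\colon z\mapsto\sum_{i=1}^m\varphi_i(z_i)+\sum_{e\in E}\overline D_e(x_e,y_e)\quad\text{over}\quad Z,\tag{3}$$

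and we assume throughout that its value is finite:

$$p=\inf\Lambda(Z)>-\infty,\qquad S=\{z\in Z\colon\Lambda(z)=p\}.\tag{4}$$

The set $S$ may be empty. Convexity along segments issuing from $\Omega\cap\operatorname{dom}\Lambda$ gives $p=\inf\Lambda(\Omega)$, so $S\cap\Omega$ is the solution set of the problem posed over $\Omega$. Since $\varphi_i$ may contain linear constraints, (3) covers couplings $D_e(A_es_i,B_es_j)$ between node variables $s_i$ and $s_j$; see Section 5.1.

The algorithm minimizes over the blocks in the order $1,\dots,m$. Put $E_1=\{e\colon r(e)<\ell(e)\}$ and $E_2=E\setminus E_1$. During sweep $n$, the right node of $e$ reads $\hat x_e^n$ and the left node reads $\hat y_e^n$, where

$$(\hat x_e^n,\hat y_e^n)=\begin{cases}(x_e^{n-1},y_e^n),&\text{if }e\in E_1;\\(x_e^n,y_e^{n-1}),&\text{if }e\in E_2.\end{cases}\tag{5}$$

Starting from $z^0\in\Omega$, we set, for $n\ge1$ and $i=1,\dots,m$,

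$$z_i^n=\operatorname*{argmin}_{z_i\in\Omega_i}\ \varphi_i(z_i)+\sum_{\ell(e)=i}D_e(x_e,\hat y_e^n)+\sum_{r(e)=i}D_e(\hat x_e^n,y_e).\tag{6}$$

Each step is thus a left proximity step in some variables and a right proximity step in the others.

For two nodes and one edge, (6) is the algorithm of Bauschke, Combettes, and Noll. Their main result [3, Theorem 4.4] states that the iterates converge to a solution and that the objective gaps are summable. It assumes that $S\cap\Omega\neq\varnothing$, that $D(x,\cdot)$ is strictly convex and coercive, and that the subproblems are coercive. The existence of an interior solution is a real restriction. For the Kullback–Leibler divergence, it excludes every problem whose solutions have a zero coordinate.

Our main result, Theorem 4.4, contains that theorem and strengthens it in three ways under the assumptions of Section 1.1 and (4).

- The network is arbitrary. When solutions exist, the gaps remain summable, with a bound whose numerical constant is $3$ for every network.
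- No interior solution is required. The iterates are bounded if $S\neq\varnothing$, and they tend to infinity otherwise. When each $C_e$ is polyhedral or strictly convex, they converge if and only if $S\neq\varnothing$.
- The additional strict convexity and coercivity hypotheses are removed.

Two difficulties have to be overcome. First, a directed cycle forces $E_2\neq\varnothing$ however the nodes are numbered. The telescoping argument of [3] then evaluates the couplings and the functions $\varphi_i$ at different times, so it does not control $\Lambda$ at any iterate. We subtract a dual solution to make all terms nonnegative, and we correct the time lag with a four-point inequality (Lemma 3.5). Second, $\overline D$ is in general neither continuous nor strictly convex in its second variable on the boundary. We show that, on a polyhedral domain, joint convexity restores what is needed at solutions (Proposition 3.3).

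We do not prove convergence of the whole sequence in every solvable case. For instance, our results do not decide it when $C_e$ is a cone of positive semidefinite matrices and the solutions are singular and not unique on $e$.

Section 2 derives properties of a single kernel. Section 3 studies affine perturbations of $\overline D$ and shows that (6) is well defined. Section 4 contains the convergence analysis. Applications, counterexamples, and related work are the subject of Section 5.

## 2 Auxiliary results

In this section $f$ is a kernel and $q(x,h)=\langle f''(x)h,h\rangle$. By [16, Theorem 7.5], $\overline D(x,y)$ is the limit of $D$ along any segment running from a point of $U\times U$ to $(x,y)$. In particular, fix $o\in U$ and put $T_\varepsilon x=(1-\varepsilon)x+\varepsilon o$. Then

$$(\forall x,y\in C)\qquad\overline D(x,y)=\lim_{\varepsilon\downarrow0}D(T_\varepsilon x,T_\varepsilon y).\tag{7}$$

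Essential smoothness gives $\operatorname{dom}\partial f=U$ [16, Theorem 26.1] and, by [16, Lemma 26.2],

$$(\forall x\in\operatorname{bdry}U)(\forall y\in U)\qquad\lim_{t\downarrow0}\big\langle f'(x+t(y-x)),y-x\big\rangle=-\infty.\tag{8}$$

For $x,y\in U$, $s\in[0,1]$, and $x_t=x+t(y-x)$, Taylor's formula reads

$$D(x_s,y)=\int_s^1(t-s)\,q(x_t,y-x)\,dt.\tag{9}$$

**Lemma 2.1**

(i) *If $y\in U$, $w\in C$, and $c\in\,]0,1]$, then $q(cy+(1-c)w,h)\le q(y,h)/c$ for every $h\in X$.*

(ii) *For every bounded set $B$ there exists $\mu>0$ such that $q(y,h)\ge\mu\|h\|^2$ for $y\in B\cap U$ and $h\in X$.*

(iii) *$\operatorname{dom}f=C$, and $f$ is bounded on bounded subsets of $C$.*

(iv) *If $d\neq0$ and $y+td\in U$ for all $t\ge0$, then $\langle f'(y+td),d\rangle\to+\infty$ as $t\to+\infty$.*

*Proof.* (i): By **A3**, the function $q\colon(x,h)\mapsto\lim_{t\downarrow0}2D(x+th,x)/t^2$ is convex on $U\times X$. If $w\in U$, apply this to the combination $c(y,h/c)+(1-c)(w,0)$. The case $w\in C$ follows from **A2**.

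(ii): Fix $y_0\in U$. For some $c\in\,]0,1[$ we have $(y_0-cy)/(1-c)\in U$ for all $y\in B$. Hence (i) gives $q(y,h)\ge c\,q(y_0,h)$ on $B\cap U$. Since $y_0$ is arbitrary, this also shows that $q(\cdot,h)$ vanishes throughout $U$ if it vanishes at one point. For $h\neq0$, strict convexity rules this out. Thus $f''(y_0)$ is positive definite.

(iii): For $x,y\in U$, (9) and (i) with $c=t$ yield $D(x,y)\le q(y,y-x)$. So $f$ has a quadratic majorant on $U$, and hence on $C$ by lower semicontinuity. It also has an affine minorant.

(iv): For $t\ge1$, (i) gives $q(y+td,d)\ge q(y+d,d)/t$, and $q(y+d,d)>0$. Integrate in $t$. ■

**Lemma 2.2**

(i) *$\overline D(\cdot,y)=D(\cdot,y)$ for $y\in U$, and $\overline D(x,y)=+\infty$ for $x\in U$ and $y\notin U$.*

(ii) *For $x,y\in C$, $\overline D(x,y)=0$ if and only if $x=y$.*

(iii) *If $u\neq u'$ and $\overline D(u,v),\overline D(u',v)$ are finite, then $\overline D(u,v)+\overline D(u',v)>2\overline D\big(\tfrac12(u+u'),v\big)$.*

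(iv) *Suppose that $v\neq v'$ and that $\overline D(u,v),\overline D(u,v')$ are finite. Put $\bar v=\tfrac12(v+v')$. If $u\in c\bar v+(1-c)C$ for some $c\in\,]0,1[$, then $\overline D(u,v)+\overline D(u,v')>2\overline D(u,\bar v)$.*

*In particular, $D(u,\cdot)$ is strictly convex on $U$ for every $u\in U$.*

*Proof.* (i): The first claim follows from the segment property and the closedness of $f$. For the second, we may take $y\in\operatorname{bdry}U$, since $\operatorname{dom}\overline D\subset C\times C$. With $y_t=y+t(x-y)$, (8) and Lemma 2.1(iii) give
$$D(x,y_t)=f(x)-f(y_t)-(1-t)\langle f'(y_t),x-y\rangle\to+\infty\quad\text{as }t\downarrow0.$$

For the remaining items, take $\mu$ from Lemma 2.1(ii) for a ball containing $o$ and the points involved. Write $T=T_\varepsilon$.

(ii): By (9), $D(Tx,Ty)\ge\frac\mu2\|Tx-Ty\|^2$. Now use (7).

(iii): After $T$ is applied to all points, the difference between the two sides is
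$$f(Tu)+f(Tu')-2f\big(\tfrac12(Tu+Tu')\big)\ge\tfrac\mu4\|Tu-Tu'\|^2.$$
Let $\varepsilon\downarrow0$.

(iv): The function $j\colon x\mapsto D(x,Tv)+D(x,Tv')-2D(x,T\bar v)$ is affine on $U$, because the terms $f(x)$ cancel. It is nonnegative by **A3**. Write $u=c\bar v+(1-c)w$ with $w\in C$. Then
$$j(Tu)=c\,j(T\bar v)+(1-c)\,j(Tw)\ge c\,j(T\bar v)\ge\tfrac{c\mu}4\|Tv-Tv'\|^2.$$
Let $\varepsilon\downarrow0$. Finally, if $u\in U$, the condition on $u$ holds for all small $c$. ■

When $C$ is polyhedral, we fix an irredundant description $C=\{x\colon\sigma_k(x)\ge0\text{ for all }k\}$ by finitely many nonconstant affine functions. We put $I(x)=\{k\colon\sigma_k(x)=0\}$. Then $U=\{x\in C\colon I(x)=\varnothing\}$, and for each $k$ there is a point $w_k\in C$ with $I(w_k)=\{k\}$.

**Lemma 2.3** *Suppose that $C$ is polyhedral, that $u,v\in C$, and that $I(v)\subset I(u)$. If $(y_n)$ lies in $U$ and $y_n\to v$, then $D(u,y_n)\to\overline D(u,v)$.*

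*Proof.* Set $t_n=\|y_n-v\|^{1/2}+1/n$ and $b_n=v+(y_n-v)/t_n$. Then $t_n\to0$, $b_n\to v$, and $y_n=(1-t_n)v+t_nb_n$.

Choose $c\in\,]0,1[$ such that $c\,\sigma_k(u)<\sigma_k(v)$ for $k\notin I(v)$. For $k\in I(v)$ we have $\sigma_k(b_n)=\sigma_k(y_n)/t_n>0=\sigma_k(u)$. Therefore, for large $n$, we have $b_n\in U$ and $b_n'=(b_n-cu)/(1-c)\in C$. It follows that
$$c\,D(u,b_n)\le c\,D(u,b_n)+(1-c)D(b_n',b_n)=cf(u)+(1-c)f(b_n')-f(b_n).$$
The right-hand side is bounded by Lemma 2.1(iii). Convexity gives $D(u,y_n)\le(1-t_n)\overline D(u,v)+t_nD(u,b_n)$, so $\limsup D(u,y_n)\le\overline D(u,v)$. Lower semicontinuity completes the proof. ■

## 3 Tilted distances and block proximity steps

**Definition 3.1** *A* tilt *of $D$ is a nonnegative function of the form*
$$G\colon(x,y)\mapsto\overline D(x,y)-\langle a,x\rangle-\langle b,y\rangle+\kappa,\qquad a,b\in X,\quad\kappa\in\mathbb R.\tag{10}$$

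The function $\overline D$ is itself a tilt. Every tilt is coercive in each variable, in the following sense.

**Proposition 3.2** *Let $G$ be a tilt, let $B\subset X$ be bounded, and let $\eta\in\mathbb R$. Then the level set $\{G\le\eta\}$ has bounded intersection with $B\times X$ and with $X\times B$.*

*Proof.* We may take $B$ to be a closed ball. If one of the two intersections is unbounded, it contains a half-line with direction $(0,d)$ or $(d,0)$, where $d\neq0$. The closed convex function $G$ is then nonincreasing along every half-line with that direction [16, Theorems 8.4 and 8.6]. Fix $x,y\in U$.

Suppose the direction is $(0,d)$. Then $G(x,y+td)\le G(x,y)$ for $t\ge0$, so $y+td\in U$ by Lemma 2.2(i). Choose $\varepsilon>0$ with $x+\varepsilon d\in U$. Then
$$G(x+\varepsilon d,y+td)=G(x,y+td)+f(x+\varepsilon d)-f(x)-\varepsilon\langle a+f'(y+td),d\rangle.$$
This tends to $-\infty$ by Lemma 2.1(iv), which contradicts $G\ge0$.

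Suppose the direction is $(d,0)$. Then the half-line $x+\mathbb R_+d$ lies in $C$, and hence in $U$. The derivative of $t\mapsto G(x+td,y)$ is $\langle f'(x+td)-f'(y)-a,d\rangle$. It tends to $+\infty$, which is again a contradiction. ■

**Proposition 3.3** *Let $G$ be a tilt and suppose that $G(u,v)=0$.*

(i) *$u\in U$ if and only if $v\in U$.*

(ii) *$u$ is the only zero of $G(\cdot,v)$.*

(iii) *Suppose that $u\in U$ or that $C$ is polyhedral. Then $v$ is the only zero of $G(u,\cdot)$. Moreover, for sequences in $U$,*
$$x_n\to u\ \Rightarrow\ D(u,x_n)\to0\qquad\text{and}\qquad y_n\to v\ \Rightarrow\ G(u,y_n)\to0.$$

*Proof.* (i): If $u\in U$, use Lemma 2.2(i). If $v\in U$, then $u$ minimizes the sum of $f$ and an affine function, so $u\in\operatorname{dom}\partial f=U$.

(ii): The zeros of $G$ form a convex set. Apply Lemma 2.2(iii).

(iii): If $u\in U$, the claims follow from (i), Lemma 2.2(iv), and the continuity of $D$ on $U\times U$. Suppose now that $C$ is polyhedral. We first prove that $I(u)=I(v)$.

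Assume that $k\in I(v)\setminus I(u)$. Then $\frac12(u+w_k)\in U$ and $\frac12(v+w_k)\notin U$. Lemma 2.2(i)&(ii) and convexity give
$$+\infty=\overline D\big(\tfrac12(u+w_k),\tfrac12(v+w_k)\big)\le\tfrac12\overline D(u,v),$$
which is impossible.

Assume next that $k\in I(u)\setminus I(v)$. Put $h=v-u$, $u_t=u+th$, and $c_t=\frac12(u_t+w_k)$. Then $c_0\in\operatorname{bdry}U$, while $c_t\in U$ for $t\in\,]0,1]$. Fix $s\in\,]0,1[$. By (9) and Lemma 2.1(i),
$$\begin{aligned}D(T_\varepsilon u,T_\varepsilon v)-D(T_\varepsilon u_s,T_\varepsilon v)&=\int_0^1\min\{t,s\}\,q\big(T_\varepsilon u_t,(1-\varepsilon)h\big)\,dt\\&\ge\frac s2\int_s^1q\big(\tfrac12(T_\varepsilon u_t+w_k),(1-\varepsilon)h\big)\,dt.\end{aligned}$$
Both $\overline D(u,v)$ and $\overline D(u_s,v)$ are finite. Letting $\varepsilon\downarrow0$ and using Fatou's lemma, we obtain
$$\overline D(u,v)-\overline D(u_s,v)\ge\frac s2\int_s^1q(c_t,h)\,dt=s\,\langle f'(c_1)-f'(c_s),h\rangle.$$
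Since $G(u_s,v)\ge G(u,v)$, the left-hand side is at most $-s\langle a,h\rangle$. Thus $\langle f'(c_s),h\rangle$ stays bounded below as $s\downarrow0$. This contradicts (8), and so $I(u)=I(v)$.

The two limits now follow from Lemma 2.3. If $v'$ is a zero of $G(u,\cdot)$, then so is $\bar v=\frac12(v+v')$, and therefore $I(\bar v)=I(u)$. Consequently $(u-c\bar v)/(1-c)\in C$ for small $c>0$. Lemma 2.2(iv) forces $v'=v$. ■

The next identities are the tilted forms of [3, Lemmas 2.6 and 2.9]; the second goes back to [4]. For $(u,v)\in\operatorname{dom}\overline D$ and $x,y\in U$, put
$$R\big((u,v),(x,y)\big)=\overline D(u,v)-D(x,y)-\langle\nabla D(x,y),(u-x,v-y)\rangle.$$
This quantity is nonnegative by convexity. It is unchanged when $\overline D$ and $D$ are replaced by a tilt.

**Lemma 3.4** *Let $G$ be a tilt, $(u,v)\in\operatorname{dom}G$, and $x,y\in U$. Then*
$$\langle\nabla_1G(x,y),u-x\rangle=G(u,y)-D(u,x)-G(x,y),\tag{11}$$
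$$\langle\nabla_2G(x,y),v-y\rangle=G(u,v)+D(u,x)-G(u,y)-R\big((u,v),(x,y)\big).\tag{12}$$

*Proof.* All terms are finite by Lemma 2.1(iii). Since $G(\cdot,y)-f$ is affine, (11) follows from (1). Substituting (11) into the definition of $R$ gives (12). ■

**Lemma 3.5** *Let $G$ be a tilt and let $x,x',y,y'\in U$. Put $\bar x=\frac12(x+x')$, $\bar y=\frac12(y+y')$, and*
$$\alpha=f(x)+f(x')-2f(\bar x),\qquad\beta=G(x,y)+G(x,y')-2G(x,\bar y).$$
*Then*
$$G(x,y')\le G(x,y)+2G(x',y')+2\alpha+\beta.\tag{13}$$

*Proof.* We use in turn that $G\ge0$, that $G(\cdot,\bar y)-f$ is affine, and that $G$ is jointly convex:
$$G(x,\bar y)\le G(x,\bar y)+G(x',\bar y)=\alpha+2G(\bar x,\bar y)\le\alpha+G(x,y)+G(x',y').$$
Insert this into $G(x,y')=\beta+2G(x,\bar y)-G(x,y)$. ■

We now return to the network.

**Proposition 3.6** *There exist tilts $G_e$ of $D_e$ and nonnegative functions $\theta_i$, each the sum of $\varphi_i$ and an affine function, such that*
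$$(\forall z\in Z)\qquad\Lambda(z)-p=\sum_{i=1}^m\theta_i(z_i)+\sum_{e\in E}G_e(x_e,y_e).\tag{14}$$

*Proof.* The interior of the domain of $z\mapsto\sum_e\overline D_e(x_e,y_e)$ is $\Omega$. By (2), it meets the domain of $z\mapsto\sum_i\varphi_i(z_i)$. Fenchel's duality theorem [16, Theorem 31.1] and (4) therefore provide $z^*=(a_e,b_e)_{e\in E}$ such that
$$-p=\sum_i\varphi_i^*(-z_i^*)+\sum_e\overline D_e^{\,*}(a_e,b_e).$$
Set $\theta_i=\varphi_i+\langle z_i^*,\cdot\rangle+\varphi_i^*(-z_i^*)$ and $G_e=\overline D_e-\langle(a_e,b_e),\cdot\rangle+\overline D_e^{\,*}(a_e,b_e)$. These functions are nonnegative by the Fenchel–Young inequality, and their sum is (14). ■

We fix one such decomposition for the rest of the paper. It serves only in the analysis, and the algorithm does not use it. Up to an additive constant, the function minimized in (6) is the restriction to $\Omega_i$ of
$$F_i^n\colon z_i\mapsto\theta_i(z_i)+\sum_{\ell(e)=i}G_e(x_e,\hat y_e^n)+\sum_{r(e)=i}G_e(\hat x_e^n,y_e).\tag{15}$$

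**Proposition 3.7** *Algorithm* (6) *is well defined, and $z_i^n$ is the unique minimizer of $F_i^n$ over $Z_i$. For every $w=(u_e,v_e)_{e\in E}\in\operatorname{dom}\Lambda$,*
$$\theta_i(z_i^n)-\theta_i(w_i)\le\sum_{\ell(e)=i}\langle\nabla_1G_e(x_e^n,\hat y_e^n),u_e-x_e^n\rangle+\sum_{r(e)=i}\langle\nabla_2G_e(\hat x_e^n,y_e^n),v_e-y_e^n\rangle.\tag{16}$$

*Proof.* Suppose inductively that the values read by node $i$ lie in the sets $U_e$. Then $F_i^n\in\Gamma_0(Z_i)$. Its terms are nonnegative, so it is coercive by Proposition 3.2 and has a minimizer.

By (2), the subdifferential sum rule [16, Theorem 23.8] applies at any minimizer. Its left variables therefore lie in $\operatorname{dom}\partial f_e=U_e$. Its right variables lie in $U_e$ by Lemma 2.2(i). The minimizer is unique by the strict convexity established in Lemma 2.2. Finally, (16) is the subgradient inequality for $\theta_i$ furnished by the sum rule. ■

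## 4 Cyclic left and right proximity steps

Let $(z^n)_{n\in\mathbb N}$ be generated by (6). For $w=(u_e,v_e)_{e\in E}\in\operatorname{dom}\Lambda$, define
$$\begin{aligned}\gamma_n&=\Lambda(z^n)-p,&V_n(w)&=\sum_{e\in E_1}D_e(u_e,x_e^n)+\sum_{e\in E_2}G_e(u_e,y_e^n),\\g_n&=\sum_i\theta_i(z_i^n)+\sum_{e\in E}G_e(x_e^n,\hat y_e^n),\quad&\rho_n(w)&=\sum_{e\in E}R_e\big((u_e,v_e),(\hat x_e^n,y_e^n)\big),\end{aligned}\tag{17}$$
where $n\ge1$ in the second line. All four quantities are nonnegative, and all are finite except possibly $\gamma_0$. The sequence $(\gamma_n)$ is nonincreasing by construction.

The lagged gap $g_n$ coincides with $\gamma_n$ when $E_2=\varnothing$. For one edge, the next estimate is [3, Proposition 4.2].

**Proposition 4.1** *For $w\in\operatorname{dom}\Lambda$ and $n\ge1$,*
$$g_n+\rho_n(w)+V_n(w)\le\Lambda(w)-p+V_{n-1}(w).\tag{18}$$

*Proof.* Sum (16) over $i$ and apply (11) and (12). On the right-hand side, edge $e$ contributes
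$$G_e(u_e,v_e)-G_e(x_e^n,\hat y_e^n)-R_e\big((u_e,v_e),(\hat x_e^n,y_e^n)\big)+\Delta_e,$$
where
$$\Delta_e=\big[D_e(u_e,\hat x_e^n)-D_e(u_e,x_e^n)\big]+\big[G_e(u_e,\hat y_e^n)-G_e(u_e,y_e^n)\big].$$
By (5), the second bracket vanishes on $E_1$ and the first vanishes on $E_2$. Hence $\sum_e\Delta_e=V_{n-1}(w)-V_n(w)$. Now apply (14) at $w$. ■

**Proposition 4.2** *Suppose that $\gamma_0<+\infty$, and put $\delta_n=\gamma_{n-1}-\gamma_n$. Then*
$$(\forall n\ge1)\qquad\gamma_n\le g_n+2g_{n+1}+\delta_n+2\delta_{n+1}.\tag{19}$$

*Proof.* Let $\bar z^n=(\bar x_e^n,\bar y_e^n)_{e\in E}$ be the midpoint of $z^{n-1}$ and $z^n$. Put
$$\begin{aligned}\alpha_e^n&=f_e(x_e^{n-1})+f_e(x_e^n)-2f_e(\bar x_e^n),\\\beta_e^n&=G_e(\hat x_e^n,y_e^{n-1})+G_e(\hat x_e^n,y_e^n)-2G_e(\hat x_e^n,\bar y_e^n).\end{aligned}$$
Both are nonnegative. The convexity of $\theta_i$ and the minimality of $z_i^n$ give
$$\sum_{\ell(e)=i}\alpha_e^n+\sum_{r(e)=i}\beta_e^n\le F_i^n(z_i^{n-1})+F_i^n(z_i^n)-2F_i^n(\bar z_i^n)\le F_i^n(z_i^{n-1})-F_i^n(z_i^n).$$
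The last expression is the decrease of $\Lambda$ when node $i$ is updated in sweep $n$. Summing over $i$, we get $\sum_e(\alpha_e^n+\beta_e^n)\le\delta_n$.

For $e\in E_2$, apply Lemma 3.5 with $(x,x',y,y')=(x_e^n,x_e^{n+1},y_e^{n-1},y_e^n)$. In view of (5), it yields
$$G_e(x_e^n,y_e^n)-G_e(x_e^n,\hat y_e^n)\le2G_e(x_e^{n+1},\hat y_e^{n+1})+2\alpha_e^{n+1}+\beta_e^n.$$
Summed over $E_2$, the left-hand sides give $\gamma_n-g_n$. The right-hand sides give at most $2g_{n+1}+2\delta_{n+1}+\delta_n$. ■

**Corollary 4.3** *For $w\in\operatorname{dom}\Lambda$ and $N\ge1$,*
$$N\gamma_N\le\sum_{n=1}^N\gamma_n\le3\Big((N+1)\big(\Lambda(w)-p\big)+V_0(w)+\gamma_0\Big).\tag{20}$$
*In particular, $\gamma_n\to0$. If $E_2=\varnothing$, then*
$$\Lambda(z^N)-\Lambda(w)\le\frac1N\sum_{e\in E}D_e(u_e,x_e^0).\tag{21}$$

*Proof.* Summing (18) gives $\sum_{n=1}^{M}g_n\le M(\Lambda(w)-p)+V_0(w)$ for every $M\ge1$. When $E_2=\varnothing$, this and monotonicity give (21).

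For (20) we may assume that $\gamma_0<+\infty$. Sum (19), use the preceding estimate with $M=N+1$, and note that $\sum_n\delta_n\le\gamma_0$.

Applying (20) to the sequence started at $z^1$, we obtain $\lim\gamma_n\le3(\Lambda(w)-p)$ for every $w\in\operatorname{dom}\Lambda$. Hence $\gamma_n\to0$. ■

We can now prove the main result.

**Theorem 4.4** *Suppose that every $f_e$ satisfies* **A1**–**A3** *and that* (2) *and* (4) *hold. For every $z^0\in\Omega$, algorithm* (6) *is well defined and $\Lambda(z^n)\downarrow p$. Moreover:*

(i) *If $S=\varnothing$, then $\|z^n\|\to+\infty$.*

(ii) *If $S\neq\varnothing$, then $(z^n)$ is bounded and its cluster points lie in $S$. The series $\sum_{n\ge1}(\Lambda(z^n)-p)$ converges, and $\Lambda(z^n)-p=o(1/n)$. For every $w\in S$,*
$$\sum_{n\ge1}\big(\Lambda(z^n)-p\big)\le3\big(V_0(w)+\Lambda(z^0)-p\big)\qquad\text{and}\qquad\sum_{n\ge1}\rho_n(w)\le V_0(w).\tag{22}$$

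(iii) *Suppose that $S\neq\varnothing$ and that every edge $e$ satisfies at least one of the following conditions:*

  (a) *some solution has its component $x_e$ in $U_e$;*

  (b) *$C_e$ is polyhedral;*

  (c) *all solutions have the same component $(x_e,y_e)$.*

*Then $(z^n)$ converges to a point of $S$. On every edge satisfying* (a), *the limit lies in $U_e\times U_e$.*

*Proof.* The opening assertions are Proposition 3.7 and Corollary 4.3. Since $\Lambda$ is lower semicontinuous, every cluster point of $(z^n)$ lies in $S$. This proves (i).

(ii): Let $w\in S$. The estimates (22) follow from (20) and (18). If $\Lambda(z^0)=+\infty$, summability follows by starting at $z^1$. A nonincreasing summable sequence is $o(1/n)$.

By (18), $(V_n(w))$ is nonincreasing. Proposition 3.2 then shows that $(x_e^n)$ is bounded for $e\in E_1$ and that $(y_e^n)$ is bounded for $e\in E_2$. Since $G_e(x_e^n,y_e^n)\le\gamma_1$ for $n\ge1$, the same proposition bounds the other variable of each edge.

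(iii): By (14), every solution is a zero of each $G_e$. Let $w=(u_e,v_e)_{e\in E}$ be a cluster point.

Suppose that $e$ satisfies (a), and let $w^\circ\in S$ have $u_e^\circ\in U_e$. Since $(V_n(w^\circ))$ is bounded, lower semicontinuity gives $\overline D_e(u_e^\circ,u_e)<+\infty$ if $e\in E_1$, and $\overline D_e(u_e^\circ,v_e)<+\infty$ if $e\in E_2$. In either case, Lemma 2.2(i) and Proposition 3.3(i) give $(u_e,v_e)\in U_e\times U_e$. Thus Proposition 3.3(iii) applies to every cluster point on every edge satisfying (a) or (b).

Let $w'=(u_e',v_e')_{e\in E}$ be a second cluster point, and let $E'$ be the set of edges on which $w$ and $w'$ differ. No edge of $E'$ satisfies (c). Let $W_n$ be the part of $V_n$ contributed by $E'$. Then
$$W_n(w)-W_n(w')=V_n(w)-V_n(w')$$
converges to some $L\in\mathbb R$.

Along a subsequence $z^{k_n}\to w$, Proposition 3.3(iii) gives $W_{k_n}(w)\to0$. Since $W_n\ge0$, we get $L\le0$. By symmetry, $L\ge0$. Consequently $W_{k_n}(w')\to0$.

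Suppose that $e\in E'$.

- If $e\in E_1$, lower semicontinuity gives $\overline D_e(u_e',u_e)=0$. So $u_e'=u_e$ by Lemma 2.2(ii).
- If $e\in E_2$, it gives $G_e(u_e',v_e)=0$. So $u_e'=u_e$ by Proposition 3.3(ii).

In both cases $v_e$ and $v_e'$ are zeros of $G_e(u_e,\cdot)$, and they coincide by Proposition 3.3(iii). This contradicts $e\in E'$. Hence $w=w'$, and the bounded sequence $(z^n)$ converges. ■

A closed convex set is *strictly convex* if its boundary contains no nontrivial segment.

**Corollary 4.5** *Suppose that each $C_e$ is polyhedral or strictly convex. If $S\neq\varnothing$, then $(z^n)$ converges to a point of $S$. Otherwise $\|z^n\|\to+\infty$.*

*Proof.* Suppose that $S\neq\varnothing$, that $C_e$ is strictly convex, and that (a) fails on $e$. By Proposition 3.3(i), the components $x_e$ and $y_e$ of the solutions range over two convex subsets of $\operatorname{bdry}C_e$. Both sets are singletons, so (c) holds. Apply Theorem 4.4. ■

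**Corollary 4.6** *Let $f$ be a kernel, and let $\varphi,\psi\in\Gamma_0(X)$ have domains that meet $U$. Suppose that $\Lambda\colon(x,y)\mapsto\varphi(x)+\psi(y)+\overline D(x,y)$ has a nonempty set $S$ of minimizers. For $x_0\in U$, the iteration*
$$y_n=\operatorname*{argmin}_{y\in U}\ \psi(y)+D(x_n,y),\qquad x_{n+1}=\operatorname*{argmin}_{x\in U}\ \varphi(x)+D(x,y_n)$$
*is well defined. For every $(u,v)\in S$,*
$$\sum_{n\in\mathbb N}\Big(\Lambda(x_{n+1},y_n)-p+R\big((u,v),(x_n,y_n)\big)\Big)\le D(u,x_0).$$
*If $S$ meets $U\times U$, then $(x_n,y_n)$ converges to a point of $S\cap(U\times U)$. If $C$ is polyhedral or strictly convex, then $(x_n,y_n)$ converges to a point of $S$.*

*Proof.* Take one edge with $r(e)=1$ and $\ell(e)=2$. Then $E_2=\varnothing$ and $z^{n+1}=(x_{n+1},y_n)$. Apply (18), Theorem 4.4, and Corollary 4.5. ■

**Remark 4.7** On $(U\times U)^2$, $R$ is the function $D_{D_f}$ of [3]. Hence Corollary 4.6 contains [3, Theorem 4.4]. The hypotheses **A4** and **A5** of that paper follow from **A1**–**A3**, by Lemma 2.2 and Proposition 3.2. The coercivity conditions in its assumption (3) are not needed.

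## 5 Applications and connections with previous works

### 5.1 Node variables and linear operators

For each node $i$, let $Y_i$ be a Euclidean space and let $\vartheta_i\in\Gamma_0(Y_i)$. For each edge $e$, let $A_e\colon Y_{\ell(e)}\to X_e$ and $B_e\colon Y_{r(e)}\to X_e$ be linear. Put $L_is=\big((A_es)_{\ell(e)=i},(B_es)_{r(e)=i}\big)$, and consider the problem
$$\text{minimize}\quad\sum_{i=1}^m\vartheta_i(s_i)+\sum_{e\in E}\overline D_e\big(A_es_{\ell(e)},B_es_{r(e)}\big).\tag{23}$$

**Proposition 5.1** *Suppose that each $L_i$ is injective and maps some point of $\operatorname{dom}\vartheta_i$ into $\Omega_i$. Suppose also that each $C_e$ is polyhedral or strictly convex and that* (23) *has a solution. Start from any $s^0$ with $L_is_i^0\in\Omega_i$ for all $i$. Then cyclic block minimization in* (23) *is well defined and converges to a solution, with objective gap $o(1/n)$.*

*Proof.* Let $\varphi_i=\vartheta_i\circ L_i^{-1}$ on $\operatorname{ran}L_i$, and $\varphi_i=+\infty$ elsewhere. Apply Proposition 3.7, Theorem 4.4, and Corollary 4.5. ■

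**Example 5.2** Let $\operatorname{KL}$ be the closed Kullback–Leibler divergence, and let $\omega_{ij}\ge0$ be weights that leave no node isolated. Suppose that each $\vartheta_i\in\Gamma_0(\mathbb R^J)$ has its domain in the probability simplex and is finite at some strictly positive vector. Then
$$\sum_i\vartheta_i(s_i)+\sum_{i\neq j}\omega_{ij}\operatorname{KL}(s_i,s_j)$$
has a minimizer by compactness. Cyclic block minimization converges to one from every strictly positive starting point, whether or not the minimizers have zero coordinates.

Objectives of this form arise in semi-supervised learning. In [17], the variables are duplicated in order to obtain a two-block method. No duplication is needed here.

**Example 5.3** Suppose that every $f_e$ is the energy, and let $w\in S$. Then $G_e(x,y)=\frac12\|(x-y)-(u_e-v_e)\|^2$, so $V_0(w)\le\frac12\|z^0-w\|^2$. For every network, (22) therefore gives
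$$\sum_{n\ge1}\big(\Lambda(z^n)-p\big)\le\tfrac32\operatorname{dist}(z^0,S)^2+3\big(\Lambda(z^0)-p\big).$$

### 5.2 Limits of the main theorem

It is not enough that every node be updated infinitely often.

**Proposition 5.4** *There is a three-node network, with energy kernels and with $S$ nonempty and compact, on which exact block minimization fails to converge for some order that visits every node infinitely often.*

*Proof.* Node 1 owns $(s,t)\in\mathbb R^2$, node 2 owns $t'$, and node 3 owns $s'$. The couplings are $\frac12(s-s')^2$ and $\frac12(t-t')^2$. For $k\in\mathbb N$, put $s_k=4^{-k}$ and
$$h_k(s,t)=s_ks-\tfrac12s_k^2+\tfrac18s_k^2\,|t-(-1)^k|.$$
Let $\varphi_1=\sup_kh_k$ on $\mathbb R\times[-1,1]$, and $\varphi_1=+\infty$ elsewhere. Let $\varphi_2=0$ and $\varphi_3(s')=\frac12s'^2$. Then $\varphi_1\ge0$, and $\varphi_1(0,t)=0$ for $|t|\le1$. Hence $S=\{s=s'=0,\ t=t'\in[-1,1]\}$.

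If $j\neq k$, then $|s_k-s_j|\ge\frac34s_j$. For $|t|\le1$ this gives
$$h_j(s_k,t)\le\tfrac12s_k^2-\tfrac9{32}s_j^2+\tfrac14s_j^2\le h_k(s_k,t).$$
Thus $\varphi_1\ge h_k$ everywhere, with equality on $\{s_k\}\times[-1,1]$.

Suppose that $s'=2s_k$ and $|t'|\le1$. The minimizer of $h_k+\frac12(s-s')^2+\frac12(t-t')^2$ has $s=s_k$. Its component $t$ is obtained by moving $t'$ toward $(-1)^k$ by $s_k^2/8$, stopping if that point is reached. This minimizer is therefore the update of node 1. Node 2 then sets $t'=t$.

After $16^{k+1}$ such pairs of updates, we have $t=t'=(-1)^k$. One update of node 3 now gives $s'=s_k/2=2s_{k+1}$. Start with $s'=2$ and $t'=0$, and repeat this procedure for $k=0,1,\dots$. Then $t$ takes each of the values $\pm1$ infinitely often. ■

**Remark 5.5**

(i) Joint convexity cannot be dropped, even for one edge. Suppose that **A1** and **A2** hold, that each $D(x,\cdot)$ is strictly convex on $U$, and that $D$ is not convex on $U\times U$. Then $R((u,v),(x,y))<0$ for some $u,v,x,y\in U$. With $\iota$ denoting an indicator function, take
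$$\varphi=\iota_{[x,u]}-\langle\nabla_1D(x,y),\cdot\rangle,\qquad\psi=\iota_{[y,v]}-\langle\nabla_2D(x,y),\cdot\rangle.$$
Solutions exist by compactness. The iteration started at $x$ stays at $(x,y)$, although $\Lambda(u,v)<\Lambda(x,y)$.

(ii) The exponent in $o(1/n)$ cannot be increased. In Corollary 4.6, take the energy on $\mathbb R$, $\psi=0$, $\varphi=|\cdot|^k$ with $k>2$, and $x_0>0$. Then $x_n-x_{n+1}=kx_{n+1}^{k-1}$, so $x_n^{2-k}/n\to k(k-2)$. The gap is therefore at least of order $n^{-k/(k-2)}$.

### 5.3 Connections with previous works

**Remark 5.6**

(i) The telescoping method originates in the five-point property of Csiszár and Tusnády [7]. For two compact convex sets and the Kullback–Leibler divergence, their result includes convergence of the first variable to a possibly boundary point. The role of joint convexity was developed in [8], [4], and [3].

(ii) Léger and Aubin-Frankowski [11, Section 4.6] view the one-edge method as a forward–backward mirror descent. They obtain a sublinear rate under convexity of a marginal function. From this viewpoint, the one-edge case of (21) and the convergence of the first variable are close to the results of [1], where the boundary behavior of $D$ is a hypothesis. We claim no novelty for that rate.

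(iii) Joint convexity is characterized by concavity of $(f'')^{-1}$ in [2], and Lemma 2.1(i) reflects this fact. Lemma 2.3 uses the upper semicontinuity argument for convex functions on polyhedra from [9]. Its case $u=v$ is known from Pauwels [15], who also shows that, among compact domains, this property holds only for polytopes. The comparison of two cluster points in Theorem 4.4(iii) follows Opial [14].

(iv) For many blocks, Tseng [18] proves stationarity of cluster points. The $O(1/n)$ bounds of [5, 10] assume Lipschitz gradients, and their constants involve the radius of a level set and the number of blocks. Convergence of the whole sequence is obtained in [19] under the Kurdyka–Łojasiewicz inequality. Theorem 4.4 needs none of these assumptions, but it requires the pairwise structure of (3).

(v) Noll [13] treats alternating Bregman projections between two nonconvex sets using definability. Chen, Fan, and So [6] prove convergence of bounded Bregman proximal point and proximal gradient sequences, including at the boundary, for separable kernels and subanalytic objectives. Those results allow nonconvex data. Ours allow arbitrary closed convex $\varphi_i$ satisfying (2), nonseparable kernels, and any number of blocks.
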